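# Posterior Sampling in the Spiked Matrix-Tensor Model: Polynomial Time across First-Order Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a noisy rank-one matrix and a noisy rank-one tensor built from the same unknown unit vector in $\mathbb R^N$, sampling from the posterior is a standard test of algorithms for non-convex Bayesian inference. Approximate message passing (AMP) estimates the vector optimally in a large region of parameters. Langevin dynamics is predicted to fail in part of this region, and annealing and diffusion samplers can meet first-order phase transitions there. We prove that the posterior can be sampled in polynomial time, to any inverse-polynomial error in total variation, whenever the state evolution of AMP is unstable at zero and has a single, non-degenerate positive fixed point. For tensors of order three, this is the whole region in which AMP succeeds. The result holds for arbitrary mixtures of tensor orders, and the algorithm also estimates the marginal likelihood. It guesses $O(\log N)$ coordinates of the sample in an adaptive basis, generates the others by annealed importance sampling, and corrects the guesses by reweighting.

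## 1 Introduction

We consider sampling from the following posterior. A vector $x$ is drawn from the uniform measure $\sigma$ on the unit sphere of $\mathbb R^N$, and we observe
$$Y_p=\sqrt{N\xi_p}\,x^{\otimes p}+W_p,\qquad p=2,\dots,p_*,$$
where $\xi_p\ge0$ and the tensors $W_p$ have independent standard Gaussian entries. The polynomial $\xi(r)=\sum_p\xi_pr^p$ is called the *mixture*. The posterior is
$$\pi(\mathrm dy)=\frac1Z\mathrm e^{H(y)}\sigma(\mathrm dy),\qquad H(y)=\sum_p\sqrt{N\xi_p}\,\langle Y_p,y^{\otimes p}\rangle, \tag{1}$$
and $Z$ is the marginal likelihood up to an explicit factor. The choice $\xi(r)=\frac{r^2}{2\Delta_2}+\frac{r^p}{p\Delta_p}$ gives the **spiked matrix-tensor model** (Sarao Mannelli et al., 2020).

Estimation in this model is well understood. The overlap of AMP with $x$ follows a scalar recursion, the *state evolution*, and AMP is Bayes-optimal when this recursion has only one attracting fixed point. Sampling is less clear. Physics calculations predict that Langevin dynamics is trapped by glassy states in part of the region where AMP succeeds. Annealing and diffusion samplers approach $\pi$ through a curve of other posteriors, and are predicted to fail when that curve crosses a first-order transition (Ghio et al., 2024). This leaves open whether these obstacles make sampling harder than estimation. We show that they do not, as long as the target itself has a single non-degenerate attracting fixed point.

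**Contributions.**

**1.** We give a polynomial-time algorithm that samples (1) in total variation and estimates $Z$ (Thm. 1). To our knowledge, this is the first such guarantee for the matrix-tensor model in the phase where the signal can be recovered.

**2.** In Sec. 3, we prove that polynomial observables decorrelate under Langevin diffusion in models whose state evolution has no positive fixed point. In Sec. 4, we deduce a guarantee for annealed importance sampling (AIS) in these models.

**3.** In Sec. 5, we reduce (1) to such a model by a randomized form of message passing. The reduction follows no curve of posteriors, and costs only a polynomial factor in an importance weight.

**Related Works.**

**I. Spiked models.** Sarao Mannelli et al. (2020) derived the phase diagram of the matrix-tensor model. They predicted the gap between Langevin dynamics and AMP, and observed numerically that annealing the tensor term helps. Montanari and Wu (2023) sample spiked matrix posteriors in normalized Wasserstein distance. Recent rigorous results on Markov chains treat the matrix alone (Gheissari et al., 2026) or recovery in tensor PCA (Das and Schramm, 2026).

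**II. Sampling spin glasses.** Following El Alaoui et al. (2022), Huang et al. (2024) sample spherical spin glasses in total variation by stochastic localization, and Huang et al. (2025) do so by annealing. Both assume $(1-r)^2\xi''(r)<1$ for all $r\in[0,1)$, under which the signal cannot be recovered. Our assumption imposes this inequality only at the fixed point. Sharp thresholds have recently been reached for the Sherrington–Kirkpatrick model (Du et al., 2026) and on random regular graphs (arXiv:2612.35408).

**III. Reweighting.** AIS is due to Neal (2001). As in Guo et al. (2026), we control its weight through the total variation distance between the forward and backward path measures. Our resampling step uses the truncation argument of Chatterjee and Diaconis (2018). Davies et al. (2026) also correct an approximate spin glass sampler by reweighting.

**IV. Recentering and dynamics.** Gaussian conditioning along an iteration is due to Bolthausen (2014), and recentered mixtures appear in Subag (2018). Belius (2022) covers the sphere by cells built from gradients and rounded coordinates in order to bound the free energy. We use such cells to define a proposal distribution. On bounded time intervals, the decay of the equilibrium overlap was predicted by Crisanti et al. (1993) and established for soft spherical dynamics by Dembo and Subag (2025). We need polynomially long times, which we reach using resolvent norms in the style of Kipnis and Varadhan (1986).

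**Notations and Definitions.** We write $\mu(f)=\int f\,\mathrm d\mu$, $|\cdot|$ for the Euclidean norm of a vector or tensor, $u_k(y)=y^{\otimes k}$, and $\omega=\sqrt{(\log N)/N}$. Constants $C,c>0$, and those hidden in $\lesssim$ and $O(\cdot)$, do not depend on $N$, which is always assumed large. Running time counts real arithmetic operations, elementary function evaluations and Gaussian draws.

## 2 Preliminaries and Problem Setting

Given $x$, the function in (1) has the form
$$H(y)=N\xi(\langle x,y\rangle)+H^0(y),\qquad \mathbb E\,H^0(y)H^0(y')=N\xi(\langle y,y'\rangle),$$
with $H^0$ a centered Gaussian field on $\mathbb R^N$. We call such a random polynomial a **$\xi$-model** in dimension $N$ with spike $x$. By Bayes' rule, if $X\sim\pi$ given $Y$, then $(Y,X)$ has the same law as $(Y,x)$.

Let $\mathcal K$ be the event that every $W_p$ has injective norm at most $C\sqrt N$. It is convex in $W$, and a net argument gives $\Pr(\mathcal K)\ge1-\mathrm e^{-N}$. On $\mathcal K$,
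$$\sup_{|y|\le1}\big(|\nabla H(y)|+\|\nabla^2H(y)\|_{\rm op}\big)\le CN. \tag{2}$$

Put $\psi(r)=r/(1-r)$. The state evolution is $\psi(r_{j+1})=\xi'(r_j)$. Its positive fixed points are the solutions of $F_\xi(r)=1$, where $F_\xi$ is the polynomial
$$F_\xi(r)=(1-r)\,\xi'(r)/r .$$

**Assumption 1.** $F_\xi(0)>1$, the equation $F_\xi(r)=1$ has exactly one solution $q\in(0,1)$, and $F_\xi'(q)\neq0$.

Since $F_\xi(1)=0$, the assumption gives
$$\xi''(0)>1,\qquad \xi'>\psi\ \text{on }(0,q),\qquad \xi'<\psi\ \text{on }(q,1),\qquad (1-q)^2\xi''(q)<1. \tag{3}$$

**Example 1.** [*Order three.*] Here $F_\xi(r)=(1-r)(1/\Delta_2+r/\Delta_3)$ is concave, so Assump. 1 holds exactly when $\Delta_2<1$. This is the AMP threshold. In particular, the region predicted to be easy for AMP and hard for Langevin dynamics is covered.

**Example 2.** [*Annealing meets a transition.*] For order four, $F_\xi(r)=(1-r)(a+br^2)$. Take $1<a<9/8$ and $b>1/(a-1)$. Then $F_\xi>1$ on $[0,\frac12]$ and $F_\xi$ is concave on $[\frac12,1]$, so Assump. 1 holds with $q>\frac12$. A noisier model has parameters $a'\le a$ and $b'\le b$. If it has a fixed point at $\frac13$, then $b'>27/8$ and $F'(\frac13)=b'/3-a'>0$, so that fixed point is unstable. Hence no way of gradually lowering the two noise levels moves a stable fixed point continuously from $0$ to $q$.

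**Example 3.** [*Diffusion meets a transition too.*] Add $2r^{p_*}$ to the mixture of Example 2, with $p_*$ large. The new term in $F_\xi$ tends to zero in $C^1$ away from $r=1$, and its maximum tends to $2/\mathrm e<1$. So Assump. 1 and the conclusion of Example 2 persist. At $r=1-2/p_*$, the quantity $(1-r)^2\xi''(r)$ tends to $8/\mathrm e^2>1$. Therefore $\psi(r)=\xi'(r)+t$, the fixed point equation along a diffusion sampler, has several solutions for some $t>0$.

> **Theorem 1.** Under Assump. 1, for every $D\in\mathbb N$ there is a randomized algorithm that, given $\xi$ and $Y$, runs in time $N^{C(\xi,D)}$ and returns $X$ and $\widehat Z$ with
> $$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X\mid Y),\pi\big)\le N^{-D},\qquad \Pr\Big(\Big|\frac{\widehat Z}{Z}-1\Big|>N^{-D}\Big)\le N^{-D}.$$

**Remark 1.** Suppose that $F_\xi$ exceeds $1$ again to the right of its first crossing. Then either AMP is suboptimal or the posterior is predicted to be shattered, and sampling is expected to be hard in both cases (Ghio et al., 2024). So within $\{F_\xi(0)>1\}$, Thm. 1 covers the conjecturally tractable region up to its boundary. We do not prove hardness outside it.

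## 3 Analysis of the Langevin Diffusion

We first study the models that remain after the informative directions have been removed. For $\kappa\in(0,1)$, let $\mathcal M_\kappa$ be the set of mixtures $\zeta$ of degree at most $p_*$ with $F_\zeta\le1-\kappa$ on $[0,1]$. This set is compact and is closed under multiplication by numbers in $[0,1]$.

In this section and the next, $H$ is a $\zeta$-model with uniform spike, and $\pi$ and $Z$ are defined from it as in (1). The Langevin diffusion on the sphere has generator
$$L=\tfrac1N\big(\Delta+\langle\nabla H,\nabla\rangle\big),$$
with spherical derivatives. Its semigroup $P_t$ is reversible for $\pi$.

> **Theorem 2.** For every $\kappa$ and $D$ there is $C$ such that, for all $\zeta\in\mathcal M_\kappa$, $1\le k\le p_*$ and $0<t\le N^D$,
> $$\mathbb E\,\pi\big(|P_tu_k-\pi(u_k)|^2\big)\le C/t .$$

The proof is in App. A. It uses no isoperimetric inequality for $\pi$, which may have metastable states.

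To explain the idea, let $a_k$ be the time integral of the autocorrelation of $u_k$. Gaussian integration by parts bounds $a_k$ by $\zeta''(0)a_k$ plus terms that involve higher degrees. The same identity shows that the equilibrium overlap becomes small after a constant time, because its limit must be a fixed point of the state evolution. High powers of a small overlap are negligible, which closes the system of inequalities.

## 4 Analysis of the Annealing Phase

Draw an independent centered Gaussian polynomial $H'$ with covariance $N\zeta(\langle y,y'\rangle)$, and set
$$H_\ell=\sin\varphi_\ell\,(\sin\varphi_\ell\,H+\cos\varphi_\ell\,H'),\qquad \ell=0,\dots,M,$$
where the angles $\varphi_\ell$ increase in equal steps from zero to a right angle. Then $H_0=0$ and $H_M=H$. Each $H_\ell$ is a $(\sin^2\varphi_\ell)\zeta$-model, so Thm. 2 applies to every $\pi_\ell\propto\mathrm e^{H_\ell}\sigma$.

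We define the transition kernels in $\mathbb R^N$, where they are easy to discretize. Given a unit vector $y$, start from $z_0=\varrho y$ with an independent radius satisfying $N\varrho^2\sim\chi^2_N$, and run
$$\mathrm dz_s=\Big(-z_s+\tfrac1N\nabla_z\big[H_\ell(z/|z|)\big]_{z=z_s}\Big)\mathrm ds+\sqrt{2/N}\,\mathrm dB_s. \tag{4}$$
Let $K_\ell(y,\cdot)$ be the law of $z_t/|z_t|$. In polar coordinates, the generator of (4) is a radial Ornstein–Uhlenbeck generator plus $|z|^{-2}L$. The radius is therefore autonomous and stationary, and given the radius, the angle is a Langevin diffusion run for time $\int_0^t|z_s|^{-2}\mathrm ds$. In particular, $K_\ell$ is reversible for $\pi_\ell$.

Define two laws on paths $(y_0,\dots,y_{M-1})$:

- Under $\mathbb P^\to$, $y_0\sim\sigma$ and $y_\ell\sim K_\ell(y_{\ell-1},\cdot)$.
- Under $\mathbb P^\gets$, $y_{M-1}\sim\pi$ and $y_{\ell-1}\sim K_\ell(y_\ell,\cdot)$.

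Applying reversibility to one kernel at a time gives the AIS identity, which holds for every $H$:
$$\mathrm e^{\mathcal W}\,\mathbb P^\to=Z\,\mathbb P^\gets,\qquad \mathcal W=\sum_{\ell=0}^{M-1}(H_{\ell+1}-H_\ell)(y_\ell). \tag{5}$$

> **Proposition 1.** Let $M=t=N^{2D+6p_*}$. Uniformly over $\zeta\in\mathcal M_\kappa$,
> $$\mathbb E\,\mathbb P^\gets(\mathrm e^{\mathcal W}>2Z)\le2\,\mathbb E\,\mathrm{TV}(\mathbb P^\to,\mathbb P^\gets)\lesssim N^{-D}.$$

The proof is in App. B, together with the discretization of (4).

## 5 Posterior Sampling via Randomized Message Passing

We return to a mixture $\xi$ that satisfies Assump. 1. Let $d=\lceil C_0\log N\rceil$ and $s_1=C_1\omega$, with constants chosen in App. C.

**An adaptive basis.** Take a unit vector $e_1$ and coordinates $s=(s_1,\dots,s_d)$. Let $c_j$ be the point of $N^{-1/2}(\mathbb Z+\frac12)$ nearest to $s_j$, so that $c_j\ne0$ and $c_js_j\ge0$. Define recursively
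$$m_j=\sum_{i\le j}c_ie_i,\qquad e_{j+1}=\frac{\Pi_j\nabla H(m_j)}{|\Pi_j\nabla H(m_j)|}. \tag{6}$$
Here $\nabla$ is the Euclidean gradient and $\Pi_j$ projects onto $\{e_1,\dots,e_j\}^\perp$. The denominators are almost surely nonzero. Put $n_j=\sum_{i\le j}s_i^2$ and
$$h_j=\xi'(n_j)-\xi'(n_{j-1}),\qquad T_j=(1-n_j)\sqrt{\frac{h_j}{1+(1-n_j)h_j}} .$$
The number $T_j$ is the value of $s_{j+1}$ predicted by state evolution, in the sense that
$$\psi(n_j+T_j^2)=\psi(n_j)+h_j. \tag{7}$$

**The residual model.** Write $n=n_d$ and $x_\parallel=\sum_{j\le d}s_je_j$. For a unit vector $y$ in the range of $\Pi_d$, decompose
$$H\big(x_\parallel+\sqrt{1-n}\,y\big)=H(x_\parallel)+\langle b,y\rangle+\widetilde H(y),\qquad b=\sqrt{1-n}\;\Pi_d\nabla H(x_\parallel). \tag{8}$$
We treat $\widetilde H$ as a model in dimension $N-d$ with mixture
$$\zeta^{(n)}(r)=\tfrac N{N-d}\big[\xi(n+(1-n)r)-\xi(n)-(1-n)\xi'(n)r\big].$$

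At $n=q$, by (3), the derivative of the bracket at $r\in(0,1)$ is smaller than
$$(1-q)\big[\psi(q+(1-q)r)-\psi(q)\big]=\psi(r),$$
and its second derivative at zero is $(1-q)^2\xi''(q)<1$. By continuity we can fix $\kappa>0$ and $\delta\in(0,q)$ with $q+2\delta<1$ such that
$$\zeta^{(n)}\in\mathcal M_\kappa\quad\text{and}\quad(1-n)^2\xi''(n)\le1-\kappa\qquad\text{whenever }|n-q|\le\delta. \tag{9}$$

Let $\rho_j$ be the density of the first $j$ coordinates of a uniform unit vector. It is proportional to $(1-|\cdot|^2)^{(N-j-2)/2}$.

> **Algorithm 1** (one weighted proposal).
> 1. Draw $e_1\sim\sigma$.
> 2. For $j=1,\dots,d-1$, compute $e_{j+1}$ by (6) and draw $s_{j+1}\sim\mathcal N(T_j,1/N)$. If $n_{j+1}\ge1$, stop and return weight $0$. Let $\nu(s)$ be the product of these $d-1$ Gaussian densities.
> 3. Run the forward chain of Sec. 4 on $\widetilde H$ with mixture $\zeta^{(n)}$. Let $y$ be its last point and $\mathcal W$ its log-weight.
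> 4. Return $X=x_\parallel+\sqrt{1-n}\,y$ and
> $$w=\frac{\rho_d(s)}{\rho_1(s_1)\,\nu(s)}\exp\big(H(x_\parallel)+\langle b,y\rangle+\mathcal W\big).$$

Let $\mathbb Q$ be the law of all variables drawn by Alg. 1, given $Y$.

> **Proposition 2.** The measure $\mathbb P=(w/Z)\,\mathbb Q$ is a probability measure under which $X\sim\pi$. Moreover, there is $C_2=C_2(\xi,D)$ such that
> $$\mathbb E\,\mathbb P(w>N^{C_2}Z)\lesssim N^{-D}.$$

The proof is in App. C. Under $\mathbb P$, the output can be identified with the true signal, and Gaussian conditioning then describes (6) exactly. Each coordinate is typically within $O(N^{-1/2})$ of its prediction, so each guess costs a constant factor, and all $d$ guesses cost $N^{O(1)}$. After $d$ steps, the linear term in (8) contributes only $O(\log N)$ to the log-weight.

*Proof of Thm. 1.* Run Alg. 1 independently $J=\lceil N^{C_2+2D}\rceil$ times. Return $\widehat Z=\frac1J\sum_iw_i$ and a point $X_i$ chosen with probability proportional to $w_i$. If all weights vanish, return any point.

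Let $\epsilon=\mathbb P(w>N^{C_2}Z)$. The part of $w/Z$ on the event $\{w\le N^{C_2}Z\}$ has second moment at most $N^{C_2}$ under $\mathbb Q$, and the other part has mean $\epsilon$. Hence
$$\mathbb E\big[|\widehat Z/Z-1|\;\big|\;Y\big]\le\sqrt{N^{C_2}/J}+2\epsilon. \tag{10}$$
For $0\le f\le1$, the average $\frac1{JZ}\sum_iw_if(X_i)$ has mean $\pi(f)$, and it differs from the self-normalized average by at most $|\widehat Z/Z-1|$. So (10) also bounds the total variation error. By Prop. 2, its expectation is $O(N^{-D})$.

It remains to discretize. Except with exponentially small probability, every polynomial $H_\ell$ that occurs has its first two derivatives bounded by $N^{O(1)}$ on the unit ball. There are at most $JM$ kernel calls. By Lem. 4, Euler schemes with an inverse-polynomial step size simulate all of them with total error $N^{-D}$ in total variation. Replacing $D$ by $2D+1$ and applying Markov's inequality to (10) finishes the proof. $\square$

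## 6 Conclusion, Limitations, and Future Directions

For spiked matrix-tensor models, a single non-degenerate attracting fixed point suffices for polynomial-time sampling and marginal likelihood estimation, whatever transitions occur in noisier or less noisy versions of the model. There are several limitations. The exponent in the running time is large and deteriorates near the boundary of Assump. 1. The guarantee is an average over data drawn from a correctly specified model. The proof also relies on the rotational invariance of the prior. Product priors, mismatched likelihoods and matching lower bounds are natural next questions.

## A Proof of Thm. 2

All constants in this appendix are uniform over $\zeta\in\mathcal M_\kappa$, and derivatives in $y$ are spherical. Write
$$H=\sqrt N\langle g,\Phi\rangle,\qquad \Phi=(\sqrt{\zeta_p}\,u_p)_p,\qquad g=\sqrt N\,\Phi(x)+W.$$
Let $\Gamma(f,h)=\frac1N\sum_i\langle\partial_if,\partial_ih\rangle$, computed in an orthonormal tangent frame. When one argument is scalar, $\Gamma$ acts componentwise on the other. Let $(X_t)$ be the Langevin diffusion started at $X_0=x$. It is stationary given $g$. Put $R_t=\langle X_0,X_t\rangle$.

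### A.1 An Identity for Resolvent Norms

For $\lambda>0$ and $\iota\in\{0,1\}$, define
$$Gu=(\lambda-L)^{-1}\big(u-\iota\,\pi(u)\big),\qquad [u,v]=\mathbb E\,\pi(\langle Gu,v\rangle),\qquad a_k=[u_k,u_k].$$
The form $[\cdot,\cdot]$ is symmetric and positive semidefinite. For $\iota=0$ we have $a_k=\int_0^\infty\mathrm e^{-\lambda t}\,\mathbb ER_t^k\,\mathrm dt$, and passing to $\iota=1$ can only decrease $a_k$.

For a matrix-valued function $A$, put
$$\mathcal E_A(f,h)=\mathbb E\,\pi\Big(\lambda\langle f,Ah\rangle+\tfrac1N\sum_i\langle\partial_if,A\,\partial_ih\rangle\Big).$$
Since $\mathcal E_I(Gu,Gu)=[u,u]$, we have $|\mathcal E_A(Gu_k,Gu_j)|\le\sqrt{a_ka_j}$ whenever $\|A\|_{\rm op}\le1$ pointwise.

We use two such functions on tensors:

- $A_p(z)$ contracts the first $p-1$ indices with $z$, then prepends a factor $z$.
- $A_p'(z)$ contracts the first $p$ indices with $z$.

They satisfy $A_p^\top u_k=u_{k+p-2}$ and $A_p'^\top u_k=u_{k+p}$. Also, $A_2(z)=zz^\top\otimes I$ is positive semidefinite.

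**Lemma 1.** For $k\ge1$ there is $\vartheta_k\in[0,1]$ such that
$$\Big(1+\frac{k-2}N\Big)a_k=\vartheta_k+\frac{k-1}Na_{k-2}+\sum_pp\zeta_p\big(\mathcal T(A_p,k+p-2)-\mathcal T(A_p',k+p)\big),$$
where $a_{-1}=0$ and
$$\mathcal T(A,j)=a_j-\mathcal E_A(Gu_k,Gu_j)-\iota\,[A^\top\pi(u_k),u_j]-\iota\,[u_k,A\,\pi(u_j)].$$

*Proof.* Let $\Theta=N^{-1}\nabla H\otimes u_{k-1}$. The formula for the spherical Laplacian of a homogeneous polynomial gives
$$-\tfrac1kLu_k=\big(1+\tfrac{k-2}N\big)u_k-\tfrac{k-1}N\,\mathrm{Sym}(I\otimes u_{k-2})-\mathrm{Sym}\,\Theta .$$
Pair this with $f=Gu_k$, which is a symmetric tensor with trace $Gu_{k-2}$. By the spectral theorem, $\vartheta_k=\frac1k[u_k,-Lu_k]$ lies in $[0,1]$. It remains to compute $[u_k,\Theta]$.

Write $H=\sum_\alpha g_\alpha\phi_\alpha$ and $\Theta=\sum_\alpha g_\alpha\theta_\alpha$. Then
$$\begin{aligned}\sum_\alpha\phi_\alpha(z)\theta_\alpha(y)&=\zeta'(\langle y,z\rangle)\,(z-\langle y,z\rangle y)\otimes y^{\otimes(k-1)}\\&=\sum_pp\zeta_p\big(A_p(z)u_{k+p-2}(y)-A_p'(z)u_{k+p}(y)\big).\end{aligned} \tag{11}$$
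This vanishes at $z=y$, so $\Theta(x)=\sum_\alpha W_\alpha\theta_\alpha(x)$. Gaussian integration by parts at fixed $x$, followed by Bayes' rule, gives
$$[u_k,\Theta]=\sum_\alpha\mathbb E\,\pi(\langle\partial_{g_\alpha}f,\theta_\alpha\rangle).$$

Now differentiate the elliptic equation $(\lambda-L)f=u_k-\iota\pi(u_k)$ in $g_\alpha$. When $\iota=1$, also differentiate $\pi(f)=0$. This gives
$$\partial_{g_\alpha}f=G\,\Gamma(\phi_\alpha,f)-\iota\,\pi(\phi_\alpha f).$$
For fixed $N$ and $\lambda$, this derivative is bounded in $L^2(\pi)$ uniformly in $g$, which justifies the Gaussian integration by parts. With $h=G\theta_\alpha$, integration by parts on the sphere gives
$$\begin{aligned}\pi(\langle\Gamma(\phi_\alpha,f),h\rangle)&=\pi(\phi_\alpha\langle-Lf,h\rangle)-\pi(\phi_\alpha\Gamma(f,h))\\&=\pi\big(\phi_\alpha\langle u_k-\iota\pi(u_k),h\rangle\big)-\pi\big(\phi_\alpha(\lambda\langle f,h\rangle+\Gamma(f,h))\big).\end{aligned}$$
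Sum over $\alpha$, and apply $G$, $\partial_iG$ or $\pi$ to (11) in the variable $y$. The result is the stated sum. $\square$

### A.2 The Overlap Becomes Small

**Lemma 2.** For fixed $t,\epsilon>0$, we have $\Pr(|R_t-\mathbb ER_t|>\epsilon)\le C\mathrm e^{-cN}$.

*Proof.* By rotational invariance we may fix $x$. Let $f=\langle x,\cdot\rangle$. On $\mathcal K$, (2) shows that $L$ has Bakry–Émery curvature at least $-C$. This implies (Bakry et al., 2014, Secs. 3.2 and 5.5)
$$|\nabla P_sf|\le\mathrm e^{Cs},\qquad \mathrm{Ent}_{P_t(x,\cdot)}(h^2)\le\frac{C_t}N\,P_t|\nabla h|^2(x)\quad\text{for all smooth }h.$$
By Herbst's argument, given $W\in\mathcal K$, the variable $R_t$ is within $\epsilon/4$ of $P_tf(x)$ with probability at least $1-2\mathrm e^{-cN}$.

The derivative of $P_tf(x)$ with respect to $W$ in a unit direction $v$ is
$$\int_0^tP_{t-s}\Gamma\big(\sqrt N\langle v,\Phi\rangle,P_sf\big)(x)\,\mathrm ds,$$
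which is $O(N^{-1/2})$ on $\mathcal K$. Since $\mathcal K$ is convex, $W\mapsto P_tf(x)$ is $O(N^{-1/2})$-Lipschitz there. Apply Gaussian concentration to a Lipschitz extension with values in $[-1,1]$. It follows that $R_t$ is within $\epsilon/2$ of a constant with probability at least $1-C\mathrm e^{-cN}$. Since $\epsilon$ is arbitrary and $|R_t|\le1$, the constant can be replaced by $\mathbb ER_t$. $\square$

**Lemma 3.** For each $\epsilon>0$ there are $t_0,C,c$ such that $\Pr(|R_t|>\epsilon)\le C\mathrm e^{-cN}$ for all $t\ge t_0$.

*Proof.* Write $\mathbb ER_t=\int\mathrm e^{-ts}\mu(\mathrm ds)$, where $\mu$ is the averaged spectral measure of $u_1$. It is a probability measure on $[0,\infty)$ with mean $\mathbb E\pi(\Gamma(u_1,u_1))\le1$. We first claim that there is $t_0$ with $\mathbb ER_{t_0}\le\epsilon/4$ for all large $N$ and all $\zeta\in\mathcal M_\kappa$.

Suppose not. By compactness, tightness and monotonicity in $t$, there is a sequence with $N\to\infty$, $\zeta\to\zeta_\infty\in\mathcal M_\kappa$ and $\mu\Rightarrow\mu_\infty$, such that
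$$r:=\mu_\infty(\{0\})\ge\epsilon/4 .$$
By Lem. 2, along this sequence $R_t\to\int\mathrm e^{-ts}\mu_\infty(\mathrm ds)$ in probability for each $t$. This limit tends to $r$ as $t\to\infty$.

Let $\tau,\tau'$ be independent exponential times of rate $\lambda$, and put $z=X_\tau$ and $y=X_{\tau+\tau'}$. Given $g$ and $z$, the points $x$ and $y$ are independent, and each has kernel $\lambda(\lambda-L)^{-1}$. Multiply Lem. 1, with $k=1$ and $\iota=0$, by $\lambda$:
$$\begin{aligned}\big(1-\tfrac1N\big)\mathbb ER_\tau={}&\mathbb E\,\zeta'(R_\tau)(1-R_\tau^2)\\&-\mathbb E\,\zeta'(\langle y,z\rangle)\big(\langle x,z\rangle-\langle y,z\rangle\langle x,y\rangle\big)+O(\lambda)+\mathrm{Err}.\end{aligned}$$
Here $\mathrm{Err}$ collects the gradient parts of the forms $\mathcal E_A$. The spectral theorem gives $\lambda\pi(\Gamma(Gu_j,Gu_j))\le1$, so by Cauchy–Schwarz,
$$\mathrm{Err}^2\lesssim\int\frac{\lambda s}{(\lambda+s)^2}\,\mu(\mathrm ds).$$
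Let $N\to\infty$ and then $\lambda\to0$. The error vanishes by dominated convergence, and all the overlaps tend to $r$. Hence
$$r=\zeta_\infty'(r)(1-r)\le(1-\kappa)r,$$
a contradiction. This proves the claim.

By the claim and Lem. 2, $\Pr(|R_{t_0}|>\epsilon/2)\le C\mathrm e^{-cN}$. The moment $\mathbb ER_t^j=\mathbb E\pi(\langle u_j,P_tu_j\rangle)$ is non-increasing in $t$. So for even $j$ and $t\ge t_0$,
$$\Pr(|R_t|>\epsilon)\le2^{-j}+C\epsilon^{-j}\mathrm e^{-cN}.$$
Take $j$ to be a sufficiently small multiple of $N$. $\square$

### A.3 Closing the System

Fix $\lambda=N^{-D}$ and $k_0=2D$. In Lem. 1, the term $\mathcal T(A_2,k)$ has coefficient $2\zeta_2=F_\zeta(0)\le1-\kappa$. Moreover, $\mathcal E_{A_2}(Gu_k,Gu_k)\ge0$, so this form can be dropped from an upper bound. Every other term $\mathcal T(A,j)$ has $j>k$. Young's inequality therefore gives, for $1\le k\le k_0$,
$$a_k\le C\Big(1+\frac{a_{k-2}}N+\sum_{j=k+1}^{k+p_*}a_j+\iota\,\Xi_k\Big), \tag{12}$$
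where $\Xi_k$ is the sum of the absolute values of the terms $[A^\top\pi(u_k),u_j]$ and $[u_k,A\pi(u_j)]$.

**Step 1: $\iota=0$.** For even $k\ge2$ and $j>k$, Lem. 3 gives
$$a_j\le t_0+\epsilon a_k+C\mathrm e^{-cN}/\lambda .$$
Choosing $\epsilon$ small, (12) becomes $a_k\lesssim1+a_{k-2}/N$. Since $a_0=N^D$, we get $a_{k_0}\lesssim1$. For $j\ge k_0$ we have $R_t^j\le R_t^{k_0}$, so $a_j\lesssim1$. This bound also holds for $\iota=1$.

**Step 2: $\iota=1$.** Now $a_0=0$. Let $a^*=\max_{1\le j\le k_0+p_*}a_j$.

For $A\in\{A_p,A_p'\}$ and a fixed tensor $V$, both $A(z)V$ and $A(z)^\top V$ are linear functions of $u_p(z)$ with operator norm at most $|V|$. Also, for $j\ge1$,
$$|\pi(u_j)|^2=\pi^{\otimes2}(\langle y,y'\rangle^j)\le\epsilon+\pi^{\otimes2}(|\langle y,y'\rangle|>\epsilon).$$
The diffusion is ergodic for each $g$. Letting $t\to\infty$ in Lem. 3 thus shows that the last term has expectation at most $C\mathrm e^{-cN}$. Since $\pi(\langle Gu_p,u_p\rangle)\le1/\lambda$ for every $g$,
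$$[A\pi(u_j),A\pi(u_j)]\le\epsilon a^*+1,$$
and the same holds for $A^\top\pi(u_k)$. By Cauchy–Schwarz, $\Xi_k\le C\sqrt\epsilon\,a^*+C_\epsilon$.

Apply (12) for $k=k_0-1,\dots,1$ in turn, starting from Step 1. This gives
$$a^*\le C'_\epsilon+C'(\sqrt\epsilon+1/N)\,a^*,$$
with $C'$ independent of $\epsilon$. Taking $\epsilon$ small yields $a^*\lesssim1$.

Finally, $v(t)=\mathbb E\pi(|P_tu_k-\pi(u_k)|^2)$ is non-increasing, and $\int_0^\infty\mathrm e^{-\lambda s}v(s/2)\,\mathrm ds=a_k$. Hence $t\,v(t)\lesssim1$ for $t\le1/\lambda$. $\square$

## B Proofs for Sec. 4

### B.1 Proof of Prop. 1

Let $\mathcal R=\mathrm e^{\mathcal W}/Z=\mathrm d\mathbb P^\gets/\mathrm d\mathbb P^\to$. The first inequality holds because $\mathbb P^\to(\mathcal R>2)\le\frac12\mathbb P^\gets(\mathcal R>2)$.

Put $U=(u_2,\dots,u_{p_*})$ and $\epsilon_\ell=\pi_\ell(|K_\ell U-\pi_\ell(U)|)$. The clock $\tau=\int_0^t|z_s|^{-2}\mathrm ds$ is independent of $H_\ell$, and
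$$\mathbb E[1/\tau]\le t^{-2}\int_0^t\mathbb E|z_s|^2\mathrm ds=1/t .$$
So Thm. 2, with exponent $2D+6p_*$, gives $\mathbb E\epsilon_\ell^2\lesssim\mathbb E[1/\min(\tau,t)]\lesssim1/t$.

Let $B=N^{p_*}$. Except with probability $C\mathrm e^{-cN}$, the coefficient vectors of $H$ and $H'$ have norm at most $B$. Condition on such $H$ and $H'$. Then $H_{\ell+1}-H_\ell=\langle v_\ell,U\rangle$ with $|v_\ell|\le\eta:=CB/M$, and
$$\frac{\mathrm d\pi_{\ell-1}}{\mathrm d\pi_\ell}=1-\langle v_{\ell-1},U-\pi_\ell(U)\rangle+O(\eta^2).$$
By reversibility, applying $K_\ell$ to this function gives the density of $\pi_{\ell-1}K_\ell$. So $\mathrm{TV}(\pi_{\ell-1}K_\ell,\pi_\ell)\lesssim\eta(\epsilon_\ell+\eta)$. Summing, we find that under $\mathbb P^\to$,
$$\mathrm{TV}(\mathrm{Law}(y_\ell),\pi_\ell)\lesssim\bar\epsilon:=\eta\sum_{i=1}^{M}(\epsilon_i+\eta)\qquad\text{for every }\ell.$$

Next,
$$\log\mathcal R=\sum_{\ell=0}^{M-1}\log\frac{\mathrm d\pi_{\ell+1}}{\mathrm d\pi_\ell}(y_\ell)=\sum_{\ell=0}^{M-1}\langle v_\ell,U(y_\ell)-\pi_\ell(U)\rangle+O(M\eta^2).$$
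Split each summand into a martingale difference and its conditional mean. The martingale has $L^2$ norm $O(\eta\sqrt M)$. The conditional mean is zero for $\ell=0$. For $\ell\ge1$ it equals $\langle v_\ell,K_\ell U(y_{\ell-1})-\pi_\ell(U)\rangle$, whose $L^1$ norm is $O(\eta(\epsilon_\ell+\bar\epsilon+\eta))$.

Since $\mathrm{TV}(\mathbb P^\to,\mathbb P^\gets)=\mathbb P^\to((1-\mathcal R)_+)\le\mathbb P^\to(|\log\mathcal R|)$, we conclude that
$$\mathbb E\,\mathrm{TV}(\mathbb P^\to,\mathbb P^\gets)\lesssim\frac B{\sqrt M}+\frac{B^2}{\sqrt t}+\frac{B^3}M+\mathrm e^{-cN}\lesssim N^{-D}.\qquad\square$$

### B.2 Discretization

**Lemma 4.** Suppose that the first two derivatives of $H_\ell$ are bounded by $B\ge1$ on the unit ball. For every $y$, the Euler scheme for (4) with step $h\le1$ simulates $K_\ell(y,\cdot)$ with total variation error $O(B^2\sqrt{Nth})$.

*Proof.* The drift $v$ of (4) satisfies $|v(z)|\le|z|+B/|z|$ and
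$$|v(z)-v(z')|\lesssim B\,(1+|z|^{-2}+|z'|^{-2})\,|z-z'|.$$
Under the exact process, $N|z_s|^2\sim\chi_N^2$ at all times. So each fixed positive or negative moment of $|z_s|$ is bounded. If $s_-$ is the last grid time before $s$, it follows that
$$\mathbb E|z_s-z_{s_-}|^4\lesssim B^4h^2,\qquad \mathbb E|v(z_s)-v(z_{s_-})|^2\lesssim B^4h .$$
By Girsanov's theorem with localization, the relative entropy of the exact path law with respect to the Euler path law is at most $\frac N4\int_0^t\mathbb E|v(z_s)-v(z_{s_-})|^2\mathrm ds$. Apply Pinsker's inequality. $\square$

## C Proof of Prop. 2

### C.1 The Target Measure

Fix $Y$ and $e_1$. A unit vector $X$ with $\langle X,e_1\rangle=s_1$ determines $s$ and the basis, by alternating (6) with $s_{j+1}=\langle X,e_{j+1}\rangle$. The rounded coordinates $(c_1,\dots,c_d)$ partition these vectors into finitely many cells. On each cell the basis is constant, and the cell is exactly the set of such vectors whose coordinates in that basis round to $(c_1,\dots,c_d)$.

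We change variables on each cell. The uniform law on $\{X:\langle X,e_1\rangle=s_1\}$ then corresponds to drawing $(s_2,\dots,s_d)$ with density $\rho_d(s)/\rho_1(s_1)$, and then drawing $y$ uniformly from the residual sphere. Moreover, drawing $e_1\sim\sigma$ and then $X$ uniformly at overlap $s_1$ gives a law that is symmetric in $(e_1,X)$.

Together with (5) and (8), this shows that $w\,\mathbb Q=Z\,\mathbb P$, where $\mathbb P$ is the following law:

1. Draw $X\sim\pi$.
2. Draw $e_1$ uniformly subject to $\langle X,e_1\rangle=s_1$. This determines $s$, the basis and $y$.
3. Draw $H'$, and run the backward chain of Sec. 4 from $y$.

This proves the first assertion. After averaging over $Y$, we may identify $X$ with the true signal $x$, and then $W$ is independent of $(x,e_1)$. We work under this law from now on.

### C.2 Gaussian Conditioning

Let $r_j=\langle m_j,x\rangle=\sum_{i\le j}c_is_i$ and $\bar n_j=|m_j|^2$, with $m_0=0$. Put
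$$\alpha_j=\xi'(r_j)-\xi'(r_{j-1}),\qquad\beta_j=\xi'(\bar n_j)-\xi'(\bar n_{j-1})>0 .$$
Let $\mathcal F_j$ be generated by $x$, $e_1$ and the vectors $\Pi_i\nabla H(m_i)$ for $i<j$. It determines $e_1,\dots,e_j$ and $s_1,\dots,s_j$.

**Lemma 5.**

(a) Given $\mathcal F_j$, we have $\Pi_j\nabla H(m_j)=N\alpha_j\Pi_jx+\sqrt{N\beta_j}\,z_j$, with $z_j$ standard Gaussian on the range of $\Pi_j$.

(b) Given $\mathcal F_d$, the polynomial $\widetilde H$ is a $\zeta^{(n)}$-model in dimension $N-d$ with spike $y$. Moreover,
$$b=N\tau\,y+\sqrt{N\tau}\,z,\qquad 0\le\tau\lesssim|x_\parallel-m_{d-1}|^2,$$
where $\tau$ is $\mathcal F_d$-measurable and $z$ is standard Gaussian on the range of $\Pi_d$, independent of $\widetilde H$.

*Proof.* We use the standard conditioning principle. Suppose that a Gaussian vector is probed by adaptively chosen linear functionals. Given the transcript, any functionals that are determined by it and orthogonal to all the probes retain their unconditional joint law.

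Here the probes are $\langle\nabla H^0(m_i),v\rangle$ with $v$ in the range of $\Pi_i$. For fixed arguments,
$$\mathrm{Cov}\big(\langle\nabla H^0(m),v\rangle,\langle\nabla H^0(m'),v'\rangle\big)=N\xi'(\langle m,m'\rangle)\langle v,v'\rangle\quad\text{if }v'\perp m. \tag{13}$$
Note also that $\langle m_i,m_j\rangle=\bar n_{\min(i,j)}$, and that $\Pi_j\nabla H(m_i)=0$ for $i<j$.

(a) Let $I_j=\nabla H(m_j)-\nabla H(m_{j-1})$, so that $\Pi_j\nabla H(m_j)=\Pi_jI_j$. Its signal part is $N\alpha_j\Pi_jx$. By (13), its noise part is orthogonal to all earlier probes and has covariance $N\beta_j\Pi_j$.

(b) For $u$ in the range of $\Pi_d$, the covariance of $H^0(x_\parallel+u)$ with a probe is $N\xi'(r_i)\langle x_\parallel+u,v\rangle$, which is affine in $u$. So the terms of degree at least two in $u$ are orthogonal to all probes.

The field $u\mapsto H(x_\parallel+u)$ has signal part $N\xi(n+\langle\Pi_dx,u\rangle)$ and noise covariance $N\xi(n+\langle u,u'\rangle)$. Terms of different degrees are therefore orthogonal, and $\widetilde H$ has the stated law.

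For the linear term, write
$$\Pi_d\nabla H(x_\parallel)=\Pi_d\Big(\nabla H(x_\parallel)-\sum_{i<d}\frac{\alpha_i}{\beta_i}I_i\Big).$$
By (13) and the identity $\sum_{i\le j}\alpha_i=\xi'(r_j)$, the noise part of the right side is orthogonal to every probe. It is also orthogonal to the noise in $\widetilde H$. Its covariance is $N\tau'\Pi_d$ and the signal part is $N\tau'\Pi_dx$, where
$$\tau'=\xi'(n)-\sum_{i<d}\alpha_i^2/\beta_i .$$
Set $\tau=(1-n)\tau'$. Since $\alpha_i^2/\beta_i\ge2\alpha_i-\beta_i$,
$$\tau'\le\xi'(n)-2\xi'(r_{d-1})+\xi'(\bar n_{d-1})=\sum_pp\xi_p\big|x_\parallel^{\otimes(p-1)}-m_{d-1}^{\otimes(p-1)}\big|^2\lesssim|x_\parallel-m_{d-1}|^2.\quad\square$$

### C.3 The Coordinates Follow State Evolution

**Lemma 6.** There are $C_0=C_0(\xi)$ and $C_1=C_1(\xi,D)$ such that, with probability $1-O(N^{-D})$,
$$\sum_{j<d}(s_{j+1}-T_j)^2\lesssim\omega^2,\qquad|n-q|\le\delta,\qquad|s_d|\lesssim\omega .$$

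*Proof.* **Step 1: prediction errors.** Let $\theta_j=\alpha_j/\sqrt{\beta_j}$. Let $\gamma_j$ be the component of $z_j$ along $\Pi_jx$, and let $\sqrt N\chi_j$ be the norm of the remaining part of $z_j$. By Lem. 5(a),
$$s_{j+1}=\sqrt{1-n_j}\,\frac{V_j}{\sqrt{V_j^2+\chi_j^2}},\qquad V_j=\theta_j\sqrt{1-n_j}+\frac{\gamma_j}{\sqrt N}.$$
Substituting $(\sqrt{h_j},0,1)$ for $(\theta_j,\gamma_j,\chi_j)$ gives $T_j$.

The ratios $\alpha_j/(c_js_j)$, $\beta_j/c_j^2$ and $h_j/s_j^2$ are averages of $\xi''$ over three intervals in $[0,2]$ whose endpoints differ by $O(\sqrt{d/N})$. On $[0,2]$, $\xi''$ is Lipschitz and at least $1$. So $|\theta_j-\sqrt{h_j}|\lesssim|s_j|\sqrt{d/N}$. Hence, when $\chi_j\ge\frac12$,
$$|s_{j+1}-T_j|\lesssim|\gamma_j|/\sqrt N+|\chi_j-1|+|s_j|\sqrt{d/N}.$$
Given $\mathcal F_j$, both $\gamma_j$ and $\sqrt N(\chi_j-1)$ have bounded sub-Gaussian norm. A Chernoff bound gives
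$$\sum_{j<d}\big(\gamma_j^2+N(\chi_j-1)^2\big)\lesssim d+D\log N$$
with probability at least $1-N^{-D}$. Since $\sum_js_j^2\le1$, on this event
$$\sum_{j<d}(s_{j+1}-T_j)^2\le C_3^2\omega^2, \tag{14}$$
where $C_3$ depends on $\xi$, $D$ and $C_0$, but not on $C_1$. The rest of the proof is deterministic.

**Step 2: the scalar recursion.** By (14), $n_{j+1}=n_j+T_j^2+O(\omega)$. Induction using (7) gives $\psi(n_{j+1})=\xi'(n_j)+O(j\omega)$. In this induction all values of $\psi$ stay below $\xi'(1)+1$, a range on which $\psi$ is Lipschitz. Thus, uniformly in $j<d$,
$$\psi(n_{j+1})=\xi'(n_j)+o(1). \tag{15}$$
Since $n_j$ is non-decreasing, $\psi(n_j)\le\xi'(n_j)+o(1)$ for all $j\le d$. By (3), $n_j\le q+\delta$.

**Step 3: escape from zero.** Since $\xi''(0)>1$, there are $\delta_0,c_*>0$, depending only on $\xi$, such that $T_j\ge(1+2c_*)|s_j|$ whenever $n_j\le\delta_0$. Take $C_1\ge\max(1,C_3/c_*)$. By (14) and induction, $s_{j+1}\ge(1+c_*)s_j$ as long as $n_j\le\delta_0$. So $n_j$ exceeds $\delta_0$ within $O(\log N)$ steps.

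The function $\xi'-\psi$ is bounded below by a positive constant on $[\delta_0,q-\delta]$. By (15), $n_j\ge q-\delta$ after $O(1)$ further steps.

**Step 4: contraction.** From then on, (9) gives
$$T_j\le(1-n_j)\sqrt{\xi''(n_j)}\,|s_j|\le\sqrt{1-\kappa}\,|s_j| .$$
By (14), we have $|s_j|\lesssim\omega$ after $O(\log N)$ more steps, and at all later steps.

The step counts in Steps 3 and 4 have constants that depend only on $\xi$. We may therefore choose $C_0$ first and $C_1$ afterwards. $\square$

### C.4 Bounding the Weight

We work on $\mathcal K$ and the event of Lem. 6. Let $\sigma'$ be the uniform measure on the residual sphere. Put
$$\widetilde Z=\sigma'(\mathrm e^{\widetilde H}),\qquad\widetilde\pi=\mathrm e^{\widetilde H}\sigma'/\widetilde Z,\qquad Z_s=\mathrm e^{H(x_\parallel)}\,\widetilde Z\;\widetilde\pi(\mathrm e^{\langle b,\cdot\rangle}).$$
By (8), $Z_s$ is the average of $\mathrm e^H$ over the slice with coordinates $s$. We factor
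$$\frac wZ=\frac{\rho_d(s)Z_s}{Z}\cdot\frac1{\rho_1(s_1)\nu(s)}\cdot\frac{\mathrm e^{\langle b,y\rangle}}{\widetilde\pi(\mathrm e^{\langle b,\cdot\rangle})}\cdot\frac{\mathrm e^{\mathcal W}}{\widetilde Z}.$$

**(I)** Keep the basis fixed. For a residual unit vector $y'$, define
$$f(s',y')=\log\rho_d(s')+H\Big(\sum_js_j'e_j+\sqrt{1-|s'|^2}\;y'\Big).$$
On the cube of side $N^{-1/2}$ centered at $s$ we have $|s'|^2\le q+2\delta<1$. So by (2), the Hessian of $f$ in $s'$ has norm $O(N)$ there. For $s\pm u$ in the cube, the linear terms cancel in $f(s+u,y')+f(s-u,y')$, and the AM–GM inequality gives
$$\mathrm e^{f(s+u,y')}+\mathrm e^{f(s-u,y')}\ge2\,\mathrm e^{f(s,y')-Cd}.$$
Integrating over $u$ and $y'$ yields $Z\ge N^{-d/2}\mathrm e^{-Cd}\rho_d(s)Z_s$. The first factor is therefore at most $N^{d/2+C}$.

**(II)** Since $s_1=C_1\omega$, we have $\rho_1(s_1)\ge N^{-C}$. By (14), $\nu(s)\ge N^{d/2}\mathrm e^{-Cd-C_3^2N\omega^2/2}$. The second factor is therefore at most $N^{-d/2+C}$.

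**(III)** We have $|x_\parallel-m_{d-1}|^2\le d/N+s_d^2\lesssim\omega^2$, so $N\tau\lesssim\log N$ in Lem. 5(b). Let $\bar y$ be the mean of $\widetilde\pi$. By Jensen's inequality, the logarithm of the third factor is at most
$$\langle b,y-\bar y\rangle\le2N\tau+\sqrt{N\tau}\,\langle z,y-\bar y\rangle .$$
Given $\mathcal F_d$, the vector $z$ is independent of $\bar y$, and $|y-\bar y|\le2$. So this bound is $O(\log N)$ with probability at least $1-N^{-D}$.

**(IV)** The event $\{|n-q|\le\delta\}$ belongs to $\mathcal F_d$, and on it $\zeta^{(n)}\in\mathcal M_\kappa$. Given $\mathcal F_d$, the backward chain starts at the spike of the $\zeta^{(n)}$-model $\widetilde H$. By rotational invariance, the law of $\mathrm e^{\mathcal W}/\widetilde Z$ is the same as if this spike were uniform. In that case, by Bayes' rule, the chain has law $\mathbb P^\gets$ given $\widetilde H$ and $H'$. Prop. 1, applied in dimension $N-d$, shows that the fourth factor is at most $2$ with probability $1-O(N^{-D})$.

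Multiplying the four bounds gives $w/Z\le N^{C_2}$ with probability $1-O(N^{-D})$. $\square$
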